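# Iteration and Copying in Congruential Multiple Context-Free Languages with Markers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka and Clark showed that congruential multiple context-free grammars can be learned from a minimally adequate teacher. Every context-free language enters their class once suitable markers are added. We show that this fails for multiple context-free languages, whatever markers, dimension and rank are allowed. In any homomorphic image of a congruential language, the strings that can occur arbitrarily often within one sentence form a context-free language. Thus $(N\#)^+$ is such an image exactly when $N$ is context-free. We also prove that $\{w\#w \mid w\in N\}$ is such an image exactly when $N$ is a finite-turn language, and we obtain the corresponding characterization for all one-to-one translations.

## 1 Introduction

In this paper we ask how much of the power of multiple context-free grammars (MCFGs) is available to congruence based learning. An MCFG is *congruential* if all the tuples of strings derived from one nonterminal occur in exactly the same contexts. Extending work of Clark [1], Yoshinaka and Clark [2] gave a polynomial time query learning algorithm for these grammars, for each fixed dimension and rank. They were motivated by the cross-serial dependencies of natural language, and they proposed synchronous grammars as a further application.

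Their examples suggest that a failure to be congruential is easily repaired. The language $\{a^nb^n\}\cup\{a^nb^{2n}\}$ is not congruential, but becomes so when a final letter tells the two cases apart. The copy language becomes congruential when its second half is barred and end markers are added. In dimension one a repair always exists, by the Chomsky–Schützenberger theorem. That theorem has an analogue for MCFGs [3], so it is natural to ask:

*Can every multiple context-free language be made congruential by adding markers?*

We allow any marking that a homomorphism can undo, and call a language *markable* if it is a homomorphic image of a congruential language. This covers brackets, agreement features and indices of unbounded length. The marked language may have larger dimension and rank than the original.

Consider the congruential language $L_c=\{wcwc\mid w\in\{a,b\}^*\}$ of [2], in which $\langle c,c\rangle$ and $\langle ac,ac\rangle$ are congruent. Suppose that a sentence may consist of several such clauses, as in $(L_c\#)^+$. The context $\Box c\#\Box c\#$ now accepts the first pair and rejects the second, because its holes lie in different clauses. One might hope to prevent this by marking the clauses. The obstacle is the following observation, where $\equiv_L$ denotes congruence.

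**Lemma 1.** *If $\langle u,v\rangle\equiv_L\langle u',v'\rangle$, then $x_0ux_1u'x_2vx_3\in L$ iff $x_0u'x_1ux_2vx_3\in L$.*

Indeed, both statements are equivalent to $x_0u'x_1u'x_2v'x_3\in L$. A single occurrence of $v$ therefore lets us exchange first components as often as we like, while all second components stay as they were.

We develop this observation into a negative answer and two exact characterizations.

- **Iteration.** The strings that occur arbitrarily often within sentences of a markable language form a context-free language. Hence $(N\#)^+$ is markable iff $N$ is context-free.
- **Copying.** A one-to-one translation is markable iff it is *finite-turn*, that is, produced by boundedly many passes over a word from a regular language. Hence even the identity translation on the Dyck language with two pairs of brackets is not markable.

The negative examples in [2] are context-free, and so are markable. To our knowledge, no multiple context-free language was previously known not to be markable.

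Section 2 fixes notation. Section 3 treats iteration and Section 4 treats copying. Related work is discussed in Section 5.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

The empty string is $\lambda$, the reversal of $u$ is $u^R$, and $r^\omega$ is the infinite word $rrr\cdots$. A *multiword* is a tuple $\boldsymbol u=\langle u_1,\dots,u_m\rangle$ of strings. For a *multicontext* $\mathsf x=x_0\Box x_1\cdots\Box x_m$ we put $\mathsf x\odot\boldsymbol u=x_0u_1x_1\cdots u_mx_m$, and say that $\boldsymbol u$ *occurs in* this string. We write $\boldsymbol u\equiv_L\boldsymbol v$ if $\mathsf x\odot\boldsymbol u\in L\iff\mathsf x\odot\boldsymbol v\in L$ for all $\mathsf x$. Homomorphisms may erase letters, and act on multiwords componentwise.

A relation is *rational* if it has the form $\{\langle g_1(u),\dots,g_m(u)\rangle\mid u\in R\}$ for a regular language $R$ and homomorphisms $g_i$. Equivalently, it is accepted by a nondeterministic multitape finite automaton. Binary rational relations are called *rational transductions*. They are closed under composition, and each acts on languages as $L\mapsto g'(g^{-1}(L)\cap R)$, where $R$ is regular and $g,g'$ map letters to letters or to $\lambda$ [4].

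A nonempty string $y$ is *recurrent* in a language $M$ if for every $n$ some member of $M$ contains $n$ disjoint occurrences of $y$. The set of recurrent strings is denoted by $\mathrm{Rec}(M)$.

We use the factorization forest theorem in the following form.

**Theorem 1 (Simon [5]).** *Let $\Gamma$ be a finite alphabet and $\tau$ a homomorphism from $\Gamma^+$ to a finite semigroup. For each element $e$, put $R_e^0=\Gamma\cap\tau^{-1}(e)$. Let $R_e^{k+1}$ be the union of $R_e^k$, all $R_{e'}^kR_{e''}^k$ with $e'e''=e$, and, if $ee=e$, also $(R_e^k)^+$. Then there is $k$ such that $R_e^k=\tau^{-1}(e)$ for all $e$.*

### 2.2 Congruential Multiple Context-Free Grammars

We follow the conventions of [2]. Each nonterminal of an MCFG $G$ has a dimension, and the initial symbols have dimension one. A rule has the form $A\to f(B^1,\dots,B^n)$, where $n\ge 0$ is its rank. The function $f$ is given by a tuple $\langle\alpha_1,\dots,\alpha_{\dim A}\rangle$ of nonempty strings of terminals and variables $z_{kj}$, with $z_{kj}$ standing for component $j$ of argument $k$. Each variable occurs exactly once, and $z_{kj}$ occurs to the left of $z_{k(j+1)}$.

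We write $\mathcal L(G,A)$ for the set of yields of $A$-derivation trees. The language $\mathcal L(G)$ derived from the initial symbols is a multiple context-free language (MCFL). We assume that every nonterminal is used in deriving some sentence.

The grammar and its language are *congruential* if $\boldsymbol u\equiv_{\mathcal L(G)}\boldsymbol v$ for all $A$ and all $\boldsymbol u,\boldsymbol v\in\mathcal L(G,A)$. We put no bound on dimension or rank.

**Proposition 1 (Seki et al. [6]).** *Up to the empty string, MCFLs are closed under rational transductions. Their Parikh images are semilinear.*

**Lemma 2.** *Let $h$ be a homomorphism. If all components of all members of $h(\mathcal L(G,A))$ lie in a fixed finite union of sets $ar^*b$, where $a,r,b$ are strings, then $h(\mathcal L(G,A))$ is rational.*

*Proof.* It suffices to treat the intersection with one product $\prod_j a_jr_j^*b_j$. Joining the components of $\mathcal L(G,A)$ by a new separator gives an MCFL. A transducer can apply $h$, check that component $j$ is $a_jr_j^{n_j}b_j$, and output $c_j^{n_j}$ for a new letter $c_j$. Thus the exponent vectors form a semilinear set. Each linear set of exponents gives a rational relation. $\square$

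### 2.3 Finite-Turn Relations

A *sweep* is a map
$$s(u)=g_1(u)\,g_2(u)^R\cdots g_{2k-1}(u)\,g_{2k}(u)^R,$$
where the $g_j$ are homomorphisms. A relation is *finite-turn* if it equals $\{\langle s_1(u),\dots,s_m(u)\rangle\mid u\in R\}$ for sweeps $s_i$ and a regular *control language* $R$. For $m=1$ we obtain the *finite-turn languages*; compare the finite-reversal checking automata studied by Greibach [7]. Every rational relation is finite-turn.

**Lemma 3.** *Finite-turn relations are closed under*

1. *finite union and Cartesian product;*
2. *forming new components by concatenating old components, their reversals and constant strings in a fixed pattern, with repetition and omission allowed;*
3. *applying a rational transduction to one component, and in particular restricting a component to a regular set.*

*Proof.* For (1), take control languages $R_1,R_2$ over disjoint alphabets and let each homomorphism erase the other alphabet. Use $R_1R_2$ for the product. For the union, use $R_1\cup R_2$ and concatenate corresponding sweeps.

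For (2), sweeps are closed under concatenation and reversal, and constants come from a product with a singleton.

For (3), take a finite union over the states of the transducer at the boundaries of the $2k$ parts of the sweep. It remains to apply a rational transduction $\theta$ to one part $g_j(u)$ at a time, using the mirror image of the transducer for even $j$. The relation $\{\langle u,v\rangle\mid u\in R,\ v\in\theta(g_j(u))\}$ is rational, so it equals $\{\langle g(u'),g'(u')\rangle\mid u'\in R'\}$. Take $R'$ as the control language, replace $g_j$ by $g'$, and compose the other homomorphisms with $g$. $\square$

### 2.4 Markable Languages

**Definition 1.** A language is *markable* if it equals $h(L)$ for a congruential language $L$ and a homomorphism $h$.

**Lemma 4.** *Markable languages are closed under rational transductions. They include all context-free languages and all finite-turn languages.*

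*Proof.* For closure, it suffices to show that $L\cap R$ and $g^{-1}(L)$ are congruential whenever $L$ is, where $R$ is regular and $g$ maps letters to letters or to $\lambda$. For $L\cap R$, split each nonterminal according to the images of its components in the syntactic monoid of $R$. For $g^{-1}(L)$, replace each terminal $a$ by a nonterminal deriving $g^{-1}(a)$. It starts from a letter mapped to $a$ and adds erased letters on either side. Two multiwords derived from one nonterminal then have congruent $g$-images, and so are congruent.

The nonempty Dyck words are mutually congruent and have a grammar with one nonterminal. Every context-free language is a rational transduction of such a language [4].

Finally, every finite-turn language is a rational transduction of some
$$W_k=\{\,[_1\,ucu^R\,]_1\cdots[_k\,ucu^R\,]_k\mid u\in\Gamma^*\,\},$$
where $c$ and the brackets are new letters. Besides an initial symbol, $W_k$ needs only one nonterminal, deriving the multiwords $\langle [_1u,\ u^R]_1,\ \dots,\ [_ku,\ u^R]_k\rangle$. Whatever $u$ is, their multicontexts are exactly the $(\Box vcv^R\Box)^k$ with $v\in\Gamma^*$. A whole sentence has only the context $\Box$. Thus $W_k$ is congruential. $\square$

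*Example 1.* Let $O_2$ consist of the nonempty strings over $\{a,\bar a,b,\bar b\}$ with as many $a$'s as $\bar a$'s and as many $b$'s as $\bar b$'s. It is an MCFL [8]. Every MCFG for it is congruential, since two multiwords that share a multicontext have the same letter balances (compare [9]). So a congruential language can be closed under concatenation without being context-free. In contrast, Corollary 1 will show that $(O_2\#)^+$ is not even markable.

## 3 Iteration in Markable Languages

Throughout Sections 3 and 4, $G$ is a congruential MCFG, $L=\mathcal L(G)$, and $h$ is a homomorphism.

### 3.1 Component Trees and Pumps

The *component grammar* of $G$ is its usual context-free approximation (see e.g. [10]). Its nonterminals, which we call *labels*, are the symbols $A_i$ with $1\le i\le\dim A$. A rule $A\to f(B^1,\dots,B^n)$ contributes the *productions* $A_i\to\alpha_i$, with each $z_{kj}$ replaced by $B^k_j$.

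An $A$-derivation tree for $\boldsymbol u$ splits into parse trees for the components of $\boldsymbol u$. We call parse trees obtained in this way *genuine*. A node labelled $B_j$ in one of them comes from a $B$-derivation subtree, whose yield $\boldsymbol t$ has its components placed from left to right in $\boldsymbol u$. The yield of the node is $t_j$. In particular, subtrees of genuine trees at labelled nodes are genuine.

An *$(A,B)$-frame* $C$ is an $A$-derivation tree with one proper $B$-subtree replaced by a hole. It defines a function $C(\boldsymbol z)$ of variables $z_1,\dots,z_{\dim B}$. Let $\sigma_C(j)$ be the index of the component containing $z_j$. This map is monotone, and $(A,\sigma_C,B)$ is the *type* of $C$. Putting a frame $D$ into the hole of $C$ gives a frame $CD$, with $\sigma_{CD}=\sigma_C\circ\sigma_D$.

A *pump at $A$* is a frame of type $(A,\sigma,A)$ with $\sigma\circ\sigma=\sigma$. Every $(A,A)$-frame has a power that is a pump. Component $i$ of a pump is *open* if $\sigma(i)=i$, and *closed* otherwise. A closed component contains no variables. An open component $i$ contains $z_i$, and all its other variables have closed indices.

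For an $(A,A)$-frame $C$ with $\sigma_C(i)=i$, consider the path from the root of its $i$th parse tree to $z_i$. Let $\ell_i(C)$ be the string of labels and terminals of the left siblings along this path. Then $\ell_i(CD)=\ell_i(C)\ell_i(D)$ whenever both frames fix $i$.

Now let $C,D$ be pumps of the same type and let $i$ be open. Define $\Phi_i(C,D)$ to be the forest in $CD$ whose roots are these left siblings in $C$. It contains no variables, so it consists of genuine trees and terminals. Write $p_i(C,D)$ for its yield, and define $q_i(C,D)$ in the same way on the right. The closed components of $CD$ are those of $C$, and for open $i$,
$$CD(\boldsymbol z)_i=p_i(C,D)\;D(\boldsymbol z)_i\;q_i(C,D).\tag{1}$$
The forest uses only the closed components of $D$. For a third pump $E$ of the same type, we therefore have
$$\Phi_i(C,DE)=\Phi_i(C,D),\qquad \Phi_i(CD,E)=\Phi_i(C,D)\,\Phi_i(D,E).\tag{2}$$
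In particular,
$$C^{n+1}(\boldsymbol z)_i=p_i(C,C)^n\;C(\boldsymbol z)_i\;q_i(C,C)^n.\tag{3}$$

A *side* of a pump type is an open component together with a direction, left or right. We state definitions and lemmas for left sides and also use their mirror images.

*Example 2.* These notions make sense for any MCFG. The language $(L_c\#)^+$ has the following grammar of dimension 2 and rank 1:
$$S\to\langle z_1z_2\rangle(A),\qquad A\to\langle c,c\#\rangle,\qquad A\to\langle c,c\#z_1\rangle(S),$$
$$A\to\langle az_1,az_2\rangle(A),\qquad A\to\langle bz_1,bz_2\rangle(A).$$
It has pumps $C(\boldsymbol z)=\langle ac,\ ac\#z_1z_2\rangle$ and $D(\boldsymbol z)=\langle bc,\ bc\#z_1z_2\rangle$, with component 1 closed and component 2 open. Here $\ell_2(C)=ac\#A_1$ and $p_2(C,D)=ac\#bc$.

### 3.2 Exchanging Components

The next lemma generalizes Lemma 1. Pumping supplies the other components needed for an exchange, in the correct order.

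**Lemma 5.** *Let $C$ be a pump with open component $i$, and let $p=p_i(C,C)$. For every $n\ge1$ there are strings $x,x'$ of length $O(n)$ such that $xp^nx'\in L$ and the following holds. If $s$ is the yield of a labelled node of $\Phi_i(C,C)$, and $s'$ is the yield of any genuine tree with the same root label, then for all strings $y_1,y_2,y_3$,*
$$x\,y_1sy_2s'y_3\,x'\in L\iff x\,y_1s'y_2sy_3\,x'\in L.$$

*Proof.* Let $C$ have type $(A,\sigma,A)$ and let $m=\dim A$. Choose $\boldsymbol w\in\mathcal L(G,A)$ and a multicontext $\mathsf x$ with $\mathsf x\odot\mathcal L(G,A)\subseteq L$. Put $\boldsymbol u=C^2(\boldsymbol w)$, so that $u_i$ begins with $p$.

Component $i$ of $C^{n+2}(\boldsymbol u)$ begins with $p^{n+2}u_i$. Accordingly write
$$\mathsf x\odot C^{n+2}(\boldsymbol u)=x_0p^{n+2}x',$$
and put $x=x_0pp$. The multiword $\langle u_i,\dots,u_m\rangle$ occurs in $x'$.

For $k<i$ we have $\sigma(k)\le i$. The $u_k$ with $\sigma(k)<i$ come first, and they occur in order in $x_0$. The remaining $u_k$ with $k<i$ occur in order in $p$, since $p$ is the part of $C(\boldsymbol u)_i$ before $u_i$. Hence $\langle u_1,\dots,u_{i-1},p\rangle$ occurs in $x$.

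Let the given node have label $B_j$. It comes from a multiword $\boldsymbol t\in\mathcal L(G,B)$ placed in $\boldsymbol u$, with $t_j=s$ inside the prefix $p$ of $u_i$. So the components of $\boldsymbol t$ before $t_j$ occur in order in $x$, and those after it occur in order in $x'$.

Choose $\boldsymbol t'\in\mathcal L(G,B)$ with $t'_j=s'$. Obtain $\hat x,\hat x'$ from $x,x'$ by replacing those occurrences of $t_k$ by $t'_k$, for $k\ne j$. Since $\boldsymbol t\equiv_L\boldsymbol t'$, each side of the claimed equivalence is equivalent to $\hat x\,y_1s'y_2s'y_3\,\hat x'\in L$. $\square$

### 3.3 A Context-Free Approximation

For a label $A_i$, let $Q(A_i)$ be the set of productions used in the forests $\Phi_i(C,C)$, where $C$ ranges over the pumps at $A$ in which $i$ is open. Let $K(A_i)$ consist of the terminal strings derivable by these productions from some $\ell_i(C_0)$, where $C_0$ is an $(A,A)$-frame with $\sigma_{C_0}(i)=i$. Let $K$ be the union of all $K(A_i)$ and their right-hand counterparts.

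**Lemma 6.** *$K$ is context-free.*

*Proof.* Form a finite graph on the labels, with an edge from $X$ to $Y$ reading $\beta$ for each production $X\to\beta Y\gamma$. An edge comes from a rule of $G$ and a choice of one child, and the other children can be given arbitrary derivation trees. Hence the strings $\ell_i(C_0)$ are exactly those read on nonempty closed walks at $A_i$. They form a regular set, and $K(A_i)$ is obtained from it by a context-free substitution. $\square$

We will show that the nonempty substrings of $h(K)$ are exactly the recurrent strings of $h(L)$.

### 3.4 Undergeneration

We first check that nothing recurrent is missed. This part does not use congruentiality.

**Lemma 7.** *Every $y\in\mathrm{Rec}(h(L))$ is a substring of a member of $h(K)$.*

*Proof.* Let $\mathrm{occ}(\boldsymbol u)$ count all occurrences of $y$, possibly overlapping, in the components of $h(\boldsymbol u)$. The *profile* of $\boldsymbol u$ records the first and last $|y|$ letters of each of these components, or the whole component if it is shorter. There are finitely many profiles. For a fixed frame $C$, the profile of $\boldsymbol u$ determines both the profile of $C(\boldsymbol u)$ and the nonnegative number $\mathrm{occ}(C(\boldsymbol u))-\mathrm{occ}(\boldsymbol u)$.

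One rule application creates boundedly many new occurrences. So there is a constant $c$ such that the count at any node of a derivation tree is at most $c+cd$, where $d$ is the largest count at a child, and $d=0$ at a leaf. Follow a path from the root, always choosing a child with the largest count. Since $y$ is recurrent, such paths can carry arbitrarily many different counts. Some path therefore has two nodes with the same nonterminal and profile, but different counts.

These nodes give an $(A,A)$-frame $C$ and $\boldsymbol w\in\mathcal L(G,A)$ with $\mathrm{occ}(C^n(\boldsymbol w))\to\infty$. Replacing $C$ by a power, we may assume that it is a pump. By (3), all but boundedly many occurrences in $h(C^{n+1}(\boldsymbol w))$ lie inside the strings $h(p_i(C,C)^n)$ and $h(q_i(C,C)^n)$. Thus $y$ is a substring of one of them, say the former. The string $p_i(C,C)^n$ is derivable from $\ell_i(C^n)$ by $Q(A_i)$, so it belongs to $K$. $\square$

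### 3.5 Overgeneration

The component grammar ignores the dependencies between components, so $K$ could be expected to be too large. Lemma 5 rules this out.

**Lemma 8.** *Every nonempty $v\in K$ is recurrent in $L$.*

*Proof.* By symmetry, let $v$ be the yield of a forest $\Psi$ with root string $\ell_i(C_0)$ and productions in $Q(A_i)$. Choose pumps $C_1,\dots,C_k$ at $A$, with $i$ open, whose forests $\Phi_i(C_j,C_j)$ together use every production of $Q(A_i)$. Let $E$ be a power of
$$C_0\,C_1C_1\,C_2C_2\cdots C_kC_k$$
that is a pump. Every factor fixes $i$, so $i$ is open in $E$. The forest $\Phi=\Phi_i(E,E)$ has root string beginning with $\ell_i(C_0)$, and it contains every $\Phi_i(C_j,C_j)$.

Let $p$ be the yield of $\Phi$, and let $\Psi$ have $d$ labelled nodes. Apply Lemma 5 to $E$ to obtain a sentence $xp^{n(d+1)}x'$. Regard each copy of $p$ as carrying a copy of $\Phi$, and divide the copies into $n$ groups of $d+1$.

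In each group we turn the initial part of the first copy into $\Psi$, working from the roots downwards. We maintain the invariant that every labelled node awaiting treatment has the label required by $\Psi$ and carries a genuine tree. This holds for the roots.

To treat a node, let $\rho$ be the production that $\Psi$ uses there. Take a so far unused copy among the other $d$, and find a node in it that uses $\rho$. Exchange the two subtrees. By Lemma 5 the resulting string is still in $L$. The treated node now uses $\rho$, and its labelled children carry genuine trees, so the invariant is preserved.

After $d$ exchanges the first copy begins with $\Psi$. The strings $x,x'$ never change, so we can do this in all $n$ groups. The result is a sentence with $n$ disjoint occurrences of $v$. $\square$

### 3.6 The Iteration Theorem

**Theorem 2.** *If $M$ is markable, then $\mathrm{Rec}(M)$ is context-free.*

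*Proof.* Write $M=h(L)$. By Lemmas 7 and 8, $\mathrm{Rec}(M)$ is the set of nonempty substrings of members of $h(K)$. This set is context-free by Lemma 6. $\square$

**Corollary 1.** *For $N\subseteq\Delta^*$ and $\#\notin\Delta$, the following are equivalent:*

1. *$N$ is context-free;*
2. *$(N\#)^+$ is markable;*
3. *some markable $M\subseteq(N\#)^+$ contains $(w\#)^n$ for all $w\in N$ and $n\ge1$.*

*Proof.* Lemma 4 gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate. Under (3), we have $\mathrm{Rec}(M)\cap\#\Delta^*\#=\#N\#$, so (1) follows from Theorem 2. $\square$

In particular, $(L_c\#)^+$ is an MCFL of dimension 2 and rank 1 that is not markable. This answers the question of the introduction. By Lemma 4, it is not a rational transduction of any congruential language. Thus no family of congruential languages can serve as the generators in a Chomsky–Schützenberger theorem for MCFLs.

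The same applies to the cross-serial pattern $N=\{a^mb^nc^md^n\mid m,n\ge1\}$, which is congruential [2]. No language from which a finite transducer can extract $(N\#)^+$ is markable.

## 4 Copying in Markable Languages

### 4.1 Sparse Translations and Rigid Homomorphisms

We represent a translation $T\subseteq\Delta_1^*\times\Delta_2^*$ by the language
$$M_T=\{u\#v\mid\langle u,v\rangle\in T\},$$
where $\#$ is a new letter. We call $T$ *sparse* if there is a function $\varphi(\ell)=o(\ell)$ such that every $u$ has at most $2^{\varphi(\ell)}$ translations of length $\ell$. Every partial function is sparse.

**Definition 2.** The homomorphism $h$ is *rigid* if the following holds on every side of every pump $C$. Whenever the yield of $\Phi_i(C,C)$ is written $y_1sy_2s'y_3$, with $s,s'$ the yields of two nodes having the same label, we have $h(sy_2s')=h(s'y_2s)$.

**Lemma 9.** *Let $h(L)=M_T$, where $\Delta_1$ and $\Delta_2$ are disjoint. Let $h_j$ be $h$ followed by erasure of all letters outside $\Delta_j$. If $T$ is sparse, then $h_2$ is rigid. If $T^{-1}$ is also sparse, then $h$ is rigid.*

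*Proof.* Let $p=y_1sy_2s'y_3$ be as in Definition 2, and put $p'=y_1s'y_2sy_3$. Since $pp$ is a substring of a sentence, $h(p)$ contains no $\#$. So $h(p)$ lies in $\Delta_1^*$ or in $\Delta_2^*$.

Suppose that $h_2(p)\ne h_2(p')$. Then $h(p)\in\Delta_2^+$. By Lemma 5, all $2^n$ strings of $x\{p,p'\}^nx'$ are in $L$. They have the same $h_1$-image. Their $h_2$-images are distinct and have a common length $\ell$ with $n\le\ell=O(n)$. This contradicts sparseness, so $h_2$ is rigid.

If $T^{-1}$ is sparse, then $h_1$ is rigid by symmetry. On each forest, $h$ agrees with either $h_1$ or $h_2$. $\square$

Our aim is now to prove that a rigid image of $L$ is finite-turn.

### 4.2 Constant and Periodic Sides

**Lemma 10.** *Let $h$ be rigid. Each side of each pump type has one of the following properties, where $C,D$ range over all pumps of that type.*

- *(Constant.) For each label $X$ there is a string $g(X)$ such that $h$ maps the yield of every $X$-node in every $\Phi_i(C,D)$ to $g(X)$.*
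- *(Periodic.) There is $r\ne\lambda$ such that every $h(p_i(C,D))$ occurs in $r^\omega$. Its starting position can be taken to depend only on the lengths, modulo $|r|$, of the $h$-images of the closed components of $C$.*

*Proof.* Suppose that the side is not constant. Then some $\Phi_i(C_1,D_1)$ and $\Phi_i(C_2,D_2)$ contain nodes with the same label whose yields have different images. Call these images $a$ and $b$, with $|a|\ge|b|$.

Given $C,D$, put $E=C_1D_1CDC_2D_2$. By (2), the forest $\Phi_i(E,E)$ begins with
$$\Phi_i(C_1,D_1)\,\Phi_i(D_1,C)\,\Phi_i(C,D)\,\Phi_i(D,C_2)\,\Phi_i(C_2,D_2).$$
The image $y$ of the string between the two nodes therefore begins with
$$y_0\,h(p_i(D_1,C))\,h(p_i(C,D)),$$
where $y_0$ is independent of $C$ and $D$.

Rigidity gives $ayb=bya$. Hence $a=rb$ for a nonempty $r$ that depends only on $a$ and $b$, and then $r(by)=(by)r$. It follows that $by$ is a prefix of $r^\omega$. Thus $h(p_i(C,D))$ occurs in $r^\omega$ after $|by_0|+|h(p_i(D_1,C))|$ letters. This number is a constant plus the image lengths of a fixed set of closed components of $C$, and only its residue modulo $|r|$ matters. $\square$

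### 4.3 Branching Recursion

**Lemma 11.** *Let $h$ be rigid. If some $A$-derivation tree has two disjoint $A$-subtrees, then $h(\mathcal L(G,A))$ is rational.*

*Proof.* Let $\boldsymbol u\in\mathcal L(G,A)$. Replace one of the two subtrees by a derivation tree for $\boldsymbol u$ and the other by a hole. Let $E$ be a power of this frame that is a pump.

Each $u_j$ has a parse tree without variables inside some component $k$ of $E$. If $k$ is open, the copy of this tree in the first factor of $EE$ lies in a side forest of component $k$. If $k$ is closed, its copy in the second factor lies in a side forest of component $\sigma_E(k)$.

By Lemma 10, $h(u_j)$ is either the constant $g(A_j)$ of that side or a substring of its word $r^\omega$. There are finitely many pump types and sides. Hence all the $h(u_j)$ lie in a fixed finite union of sets $ar^*b$, allowing $r=\lambda$. Lemma 2 applies. $\square$

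### 4.4 Non-branching Recursion

The *pieces* of an $(A,B)$-frame $C$ are the $\dim A+\dim B$ terminal strings, possibly empty, into which the variables cut the components of $C(\boldsymbol z)$. Let $h(C)$ be the tuple of their images.

A *step* is a rule together with a choice of one child. The *spine* of a frame is the sequence of steps from its root to its hole. The spine determines the type. For a set $R$ of spines of one type, put
$$[R]=\{h(C)\mid\text{the spine of }C\text{ is in }R\}.$$
Subtrees off the spine are arbitrary. Therefore, when the types compose, $[R_1R_2]$ is obtained from $[R_1]\times[R_2]$ by concatenating components in a fixed pattern.

**Lemma 12.** *Let $h$ be rigid, and let $R$ be a regular set of spines of one pump type. If $[R]$ is finite-turn, then so is $[R^+]$.*

*Proof.* Let the type be $(A,\sigma,A)$ and let $m=\dim A$. Let $U$ consist of the tuples
$$\langle\text{spine of }E,\ 1^{n_1},\dots,1^{n_{2m}}\rangle,$$
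where $E$ has its spine in $R^+$ and $n_1,\dots,n_{2m}$ are the lengths of the components of $h(E)$.

We claim that $U$ is rational. A terminal of $E(\boldsymbol z)$ belongs to piece $i+k$ if it lies in component $i$ and is preceded by $k$ variables in the whole tuple. An automaton reads the spine and checks membership in $R^+$. It remembers the type of the part above the current step, and it guesses, and later verifies, the type of the part below. These two types determine $i$ and $k$ for every terminal of the current rule and every component of its other children. For each such child, the possible image lengths form a rational relation over $\{1\}$, by Lemma 2 applied to $a\mapsto1^{|h(a)|}$. The automaton can therefore add each step's contribution to the correct tapes. This proves the claim.

Since $R^+=R\cup RR\cup RR^+R$, it suffices to treat frames $CED$ with spines in $R$, $R^+$ and $R$, respectively. Start from the finite-turn relation $[R]\times U\times[R]$. By (1), the pieces of $CED$ are fixed concatenations of pieces of $C$, pieces of $D$, and the strings $p_i(CE,D)$ and $q_i(CE,D)$. So we need only adjoin, for each side, the component
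$$h(p_i(CE,D))=h(p_i(C,E))\,h(p_i(E,D)),$$
using the operations of Lemma 3.

CASE 1. The side is constant. Extend $g$ to a homomorphism agreeing with $h$ on terminals. The string $p_i(C,E)$ consists of pieces of $C$ and closed components of $E$ in a fixed pattern. Each of those closed components is the yield of a node $A_k$ in $\Phi_i(C,E)$, so its image is the constant $g(A_k)$. This gives the first factor.

The second factor is $g(\ell_i(E))$. A transducer obtains it from a copy of the spine of $E$, by guessing and checking the labels on the path to $z_i$. On a right side, the transducer produces the reversal of the required string, and we then reverse that component.

CASE 2. The side is periodic. The string $p_i(CE,D)$ is a fixed concatenation of pieces of $C$, $E$ and $D$. Form the corresponding concatenation of components, using the unary strings in place of the pieces of $E$. The result has the same length as $h(p_i(CE,D))$.

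Split the relation into finitely many parts according to the image lengths, modulo $|r|$, of the closed components of $C$. These are also the closed components of $CE$. Within each part, Lemma 10 fixes the position of $h(p_i(CE,D))$ in $r^\omega$. A length-preserving transducer overwrites our string with the correct substring of $r^\omega$. $\square$

**Lemma 13.** *If $h$ is rigid, then $h(\mathcal L(G,A))$ is finite-turn for every $A$. In particular, $h(L)$ is finite-turn.*

*Proof.* Draw an edge from the left-hand side of each rule to each of its children. We use induction over the strongly connected components of this graph. Let $\mathcal S$ be the component of $A$, and assume the claim for all other components reachable from it.

If a rule with left-hand side in $\mathcal S$ has two children in $\mathcal S$, then some $A$-derivation tree has two disjoint $A$-subtrees, and Lemma 11 applies.

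Otherwise, let $\Gamma$ be the set of steps with both ends in $\mathcal S$. All other children of such a step lie outside $\mathcal S$, so $[\{\gamma\}]$ is finite-turn for every $\gamma\in\Gamma$. The types form a finite semigroup once we add a zero for products that do not compose. Its nonzero idempotents are the pump types.

Apply Theorem 1 to the map sending a sequence of steps to its type. The sets $R_e^k$ are regular. By induction on $k$, using Lemmas 3 and 12, $[R_e^k]$ is finite-turn for every $e\ne0$. Thus, for each type, the frames with spine in $\Gamma^+$ give a finite-turn relation.

Every $A$-derivation tree is either $t$ or $Ct$, where $C$ is such a frame and the root rule of $t$ has no child in $\mathcal S$. The induction hypothesis and Lemma 3 complete the proof. $\square$

### 4.5 The Copying Theorem

**Theorem 3.** *If $T$ is sparse and $M_T$ is markable, then the range of $T$ is finite-turn. If both $T$ and $T^{-1}$ are sparse, in particular if $T$ is one-to-one, then $M_T$ is markable if and only if it is finite-turn.*

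*Proof.* By Lemmas 3 and 4, we may rename letters to make the two alphabets disjoint. Both necessity statements then follow from Lemmas 9 and 13. Sufficiency is part of Lemma 4. $\square$

**Corollary 2.** *For $N\subseteq\Delta^*$ and $\#\notin\Delta$, each of $\{w\#w\mid w\in N\}$ and $\{w\#w^R\mid w\in N\}$ is markable if and only if $N$ is finite-turn.*

*Proof.* Apply Theorem 3 and Lemma 3. $\square$

*Example 3.* The recurrent strings of a finite-turn language form a regular set. Indeed, a string is recurrent in it iff it is recurrent in one of the regular languages $g_1(R),g_2(R)^R,\dots,g_{2k}(R)^R$. The recurrent strings of a regular language are the nonempty strings read within a strongly connected component of a trim automaton.

Let $D_2$ be the set of nonempty Dyck words over two pairs of brackets. The string $[\,(^m\,)^n\,]$ is recurrent in $D_2$ iff $m=n$, so $D_2$ is not finite-turn. Hence no function with range $D_2$ is markable. This includes the identity on $D_2$, which has a synchronous context-free grammar with one nonterminal.

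Sparseness cannot be dropped. The language $\{a^{|v|}\#v\mid v\in D_2\}$ is congruential: besides an initial symbol, it needs only a nonterminal deriving the mutually congruent pairs $\langle a^{|v|},v\rangle$. Yet the range of this translation is $D_2$.

## 5 Conclusion

Markers make every context-free language congruential, but not every MCFL. Higher dimensions add nothing to the languages that can be freely iterated, and the languages that can be copied are exactly the finite-turn ones. These results delimit the two applications suggested in [2]. They also apply, up to the empty string, to Kuriyama's MCFLs that are substitutable under a finite monoid typing [9], since splitting nonterminals by their types makes those grammars congruential.

The closest earlier work on the limits of the class is the list of examples in [2]. Kanazawa and Kappé [11] study decision problems in dimension one. Corollary 2 belongs to the tradition of copying theorems [12], and its nearest relative is the theorem of Kanazawa and Salvati [13] for well-nested MCFGs. Theorem 2 resembles the reduction by Baumann et al. [14] of certain questions about substrings from pushdown automata with counters to plain pushdown automata. The combination in Section 4 of idempotent loops, factorization forests and periodicity follows an idea used by Baschenis et al. [15] for two-way transducers. What is specific to congruential grammars is the exchange of Lemma 5 and the reconstruction of Lemma 8.

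The obstruction disappears if nonterminals are defined by contexts. Given any MCFG, take a new sole initial symbol $S'$ and, for each nonterminal $A$, add a rule
$$S'\to\langle A^{(0)}z_1A^{(1)}\cdots z_mA^{(m)}\rangle(A)$$
with new letters $A^{(j)}$. Then $\mathcal L(G,A)$ is exactly the set of multiwords accepted by one multicontext. The original language is recovered by mapping the new letters to the parts of a multicontext in which $A$ is used, choosing $\Box$ for the old initial symbols. Thus the two kinds of representation have the same power up to markers in dimension one, and different power from dimension two onwards.

We have not described all markable languages. Example 1 shows that such a description must include some form of counting, in addition to context-free and finite-turn structure. Whether these three ingredients suffice remains open.
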